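# Sharp Minimax Regret of Adaptive Backstepping for Minimum-Variance Control of 2×2 Hyperbolic PDEs with Actuator Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive backstepping stabilizes uncertain 2×2 hyperbolic PDEs, including the linearized Aw–Rascle–Zhang (ARZ) traffic model. This paper determines how much performance must be lost while the coefficients are learned. The plant is linear and has known transport speeds. Its reflection coefficient is unknown, as are four in-domain coefficients with known bounds in $H^s$, where $s\ge1$ is an integer. White noise of known intensity perturbs the actuator, and only the opposite boundary is measured. The cost is the mean square of that measurement after its white part is removed. We prove that the smallest worst-case regret over a horizon $T$ is $(C+o(1))T^{1/(2s+1)}$, with $C$ in closed form. The lower bound holds for every causal policy, including reinforcement learning. Certainty-equivalent backstepping, with a least-squares identifier tuned to $T$, comes arbitrarily close to the constant without probing or an initial stabilizing gain. This remains true when a neural operator supplies the gains with error $o(T^{-s/(2s+1)})$. For linearized traffic, the same law holds for an unknown relaxation profile, while an unknown constant relaxation time costs order $\log T$.

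## 1. Introduction

A speed limit designed to damp stop-and-go waves depends on driver parameters that are rarely known. Drivers also follow the displayed limit imperfectly, so the road is disturbed for as long as it operates. Each error in the learned parameters then produces avoidable waves. Their accumulated energy is the *regret* of the controller. We ask how small the regret can be, and whether adaptive backstepping achieves that value.

### 1.1 Adaptive backstepping for traffic control

Backstepping for 2×2 hyperbolic systems [4] was applied to the ARZ model [2] in [3]. Adaptive designs are developed in [5]. Neural operators (NOs) replace the online kernel computation in [6]. Our starting point is the work of Lv, Wang, Zhang and Yu [1], who extend this approach to coupled systems with spatially varying coefficients and full-state measurement. Later work treats nonlinear Volterra plants [7] and event-triggered gain scheduling [8].

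These results concern stability. The comparisons with reinforcement learning (RL) in [1,9] are numerical, and do not exclude a better learning algorithm. Minimum-variance control of hyperbolic PDE–SDE systems is studied in [10] for known coefficients.

### 1.2 Regret in learning-based control

For finitely many parameters, self-tuning regulators [11] obey logarithmic regret laws [12,13]. Linear-quadratic control has regret of order $\sqrt T$ in general [14], and [15] characterizes when logarithmic local regret is possible.

For distributed systems with a finite-dimensional parameter, [16] proves optimality of the long-run average cost. Regret bounds in Hilbert space appear in [17], for discrete time, full-state measurement and injected exploration, with exponents at least $1/2$. We know of no earlier minimax regret rate, or constant, for boundary control with unknown functional coefficients.

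Several ingredients are classical. The prediction identity is a continuous-time form of the one used in [11]. The water-filling calculation follows the ideas of Pinsker [18]; see [19] for cumulative prediction over Gaussian ellipsoids. The covering argument for stability is related to the eluder argument of [20]. The work here is to obtain an exact constant in a delayed feedback loop that may start out unstable and generates its own data.

***Contributions:*** For the noise model and cost of Section 2:

- We find the exact asymptotic minimax regret over Sobolev classes of 2×2 plants and of traffic relaxation profiles (Theorem 1).
- We show that adaptive backstepping approaches this value, and that a gain error $\varepsilon$ costs order $\varepsilon^2T$ in the worst case (Theorem 2).
- We prove the matching lower bound for all causal policies (Theorem 3), and a logarithmic law for a constant relaxation time (Theorem 4).

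***Organization of paper:*** Section 2 gives the model, the main theorem and the nominal controller. Section 3 defines the adaptive controller. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats a constant relaxation time, and Section 7 concludes.

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm of a function and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Signals vanish at negative times, and kernels are extended by zero. The Dirac mass is $\delta$, and $(\varphi*dY)(t)=\int\varphi(t-t')\,dY(t')$. Throughout, $\alpha=1/(2s+1)$.

## 2. Nominal Control Design

### 2.1 ARZ traffic model

On a road of length $L$, the density and speed satisfy
$$\rho_t+(\rho v)_x=0,\qquad (\partial_t+v\partial_x)\big(v-V_e(\rho)\big)=\frac{V_e(\rho)-v}{\tau(x)}.$$
The inflow is fixed, and a speed limit acts at the outlet. Linearize at a congested equilibrium $(\rho^*,v^*)$ and rescale the road to $[0,1]$. The perturbations $u$ of $v-V_e(\rho)$ and $m$ of $v$ satisfy (2) below, with
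$$\lambda=\frac{v^*}{L},\quad \mu=-\frac{v^*+\rho^*V_e'(\rho^*)}{L}>0,\quad c_1=c_3=-\frac1\tau,\quad c_2=c_4=0,\quad r=-\frac\mu\lambda. \tag{1}$$

### 2.2 Coupled 2×2 hyperbolic PDEs and their regret

We consider the plant of [1] with a noisy actuator:
$$\begin{aligned}
u_t+\lambda u_x&=c_1(x)u+c_2(x)m, & u(0,t)&=r\,m(0,t),\\
m_t-\mu m_x&=c_3(x)u+c_4(x)m, & m(1,t)&=U(t)+\sigma\dot B(t).
\end{aligned}\tag{2}$$
Here $B$ is a standard Brownian motion. Only $y(t)=m(0,t)$ is measured.

**Assumption 1.** The numbers $\lambda,\mu,\sigma>0$ and the integer $s\ge1$ are known. A *plant* includes its deterministic initial state, which lies in a fixed ball of $L^2$ centered at zero. The plant belongs to one of two classes, with known positive bounds:

- $\mathcal P$: $|r|\le\bar r$, $\ \sup|c_i|\le\bar c_i$ and $\|c_i^{(s)}\|\le Q_i$ for $i=1,\dots,4$.
- $\mathcal T$: the coefficients are given by (1), with $\tau_-\le\tau(x)\le\tau_+$ and $\|(1/\tau)^{(s)}\|\le Q$, where $\tau_-<\tau_+$.

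Set
$$D=\frac1\mu,\qquad \ell=\frac1\lambda+\frac1\mu,\qquad b=e^{\int_0^1c_4/\mu},\qquad \chi(x)=e^{\int_0^x(c_1/\lambda+c_4/\mu)}.$$

**Lemma 1** *[Input–output form].* Each plant has functions $g\in H^s(0,\ell)$ and $d\in L^2(0,\ell)$ such that, for every boundary input,
$$y=g*y+b\,m(1,\cdot-D)+b\,d.$$
The function $d$ is bounded in $L^2$ over the class and vanishes for zero initial data. Moreover,
$$g(\ell x)=\frac{r\,\chi(x)c_3(x)}{\mu\ell}+g_{\rm rem}(\ell x), \tag{3}$$
where $g_{\rm rem}$ ranges over a precompact subset of $H^s$ and vanishes if $c_2=0$.

The proof is in Appendix A.

Put $Y(t)=(b\sigma)^{-1}\int_0^ty$ and $W(t)=B((t-D)_+)$. Then
$$dY=h\,dt+dW,\qquad h=g*dY+\sigma^{-1}\big(U(\cdot-D)+d\big). \tag{4}$$
The quadratic variation of $\int_0^t y$ on $[D,\ell]$ determines $b$, so $Y$ is available to the controller from time $\ell$ on.

A *policy* makes $U$ a measurable, nonanticipating function of the record of $y$ and an independent random seed, with $U\in L^2(0,T)$ almost surely. It may depend on $T$ and on the class. This includes RL with any amount of prior training on simulated plants. Because of the delay, (4) is solved uniquely on successive intervals of length $D$. Let $\mathcal F_t$ be the filtration of the record and the seed.

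In $y=b\sigma(h+\dot W)$, the white part is the same under all policies. We therefore define
$$J_T=b^2\sigma^2\,\mathbb E\int_0^Th^2\,dt,\qquad \operatorname{Reg}_T=J_T-J_T^*,$$
where $J_T^*$ is the least cost for a policy that knows the plant.

**Theorem 1** *[Exact cost of adaptation].* Under Assumption 1, for either class, as $T\to\infty$,
$$\inf_{\text{policies}}\ \sup_{\text{plants}}\ \operatorname{Reg}_T=(1+o(1))\,\mathcal R_T,$$
where
$$\mathcal R_T=\sigma^2\bar b^{\,2}\Big[(2s+1)\Big(\frac{2s\Lambda}{\pi}\Big)^{2s}T\Big]^{\frac1{2s+1}},\qquad 
\Lambda=\Big(\frac{\omega_0}{\sqrt\ell}\Big)^{1/s}\int_{\lambda/(\lambda+\mu)}^1e^{\kappa x/s}\,dx, \tag{5}$$
with the following constants.

| Class | $\omega_0$ | $\kappa$ | $\bar b$ |
|---|---|---|---|
| $\mathcal P$ | $\bar rQ_3/\mu$ | $\bar c_1/\lambda+\bar c_4/\mu$ | $e^{\bar c_4/\mu}$ |
| $\mathcal T$ | $Q/\lambda$ | $-1/(\lambda\tau_+)$ | $1$ |

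Theorem 1 follows from Theorems 2 and 3.

The leading term does not involve $c_2$, and it involves only the stretch $x>\lambda/(\lambda+\mu)$. This stretch has a physical meaning. A fluctuation seen at the inlet returns as an echo from position $x$ after time $\ell x$. A command needs time $D$ to arrive, so it can cancel that echo only if $\ell x>D$.

From now on we divide the states and the control by $\sigma$, and take $\sigma=1$.

### 2.3 Optimality of nominal backstepping

For a model $f\in L^2(0,\ell)$, define gains $F_f$ on $[0,D]$ and $G_f$ on $[0,\ell]$ by
$$F_f=f+f*F_f\ \text{ on }[0,D],\qquad G_f(z)=(f+F_f*f)(z+D). \tag{6}$$
They depend continuously on $f$ in $L^2$ and are bounded on bounded sets. Write $F=F_g$ and $G=G_g$, and set
$$p=h-F*dW,\qquad p_f=[U+F_f*U+G_f*dY](\cdot-D),$$
$$\Delta_f=(\delta+F_f)*(g-f),\qquad H_f=\mathbf 1_{(D,\infty)}\,\big[(\delta+F)*\Delta_f\big].$$

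**Lemma 2** *[Prediction identities].* Under any policy, $p(t)$ is $\mathcal F_{t-D}$-measurable for $t\ge D$, and
$$\operatorname{Reg}_T=b^2\,\mathbb E\int_D^Tp^2\,dt\qquad(T\ge D). \tag{7}$$
For $t\ge3\ell$ and every $\mathcal F_{t-3\ell}$-measurable model $f$, the following hold at time $t$:
$$h=F_f*dW+\Delta_f*dY+p_f, \tag{8}$$
$$p=H_f*dW+\Delta_f*p+p_f. \tag{9}$$

**Proof.** Write $g=f+(g-f)$ in (4) and convolve with $\delta+F_f$. Since $f+F_f*f=F_f+G_f(\cdot-D)$, we obtain (8) with the extra term $(\delta+F_f)*d$. This term vanishes after time $2\ell$.

Taking $f=g$ gives $p=p_g+(\delta+F)*d$, which proves the measurability claim. Hence $\mathbb Eh^2=\mathbb Ep^2+\mathbb E(F*dW)^2$. The policy affects neither the last term nor $p|_{[0,D]}$. A policy that knows the plant can make $p=0$ after time $D$. This proves (7).

Substituting $h=F*dW+p$ into (8) gives (9) with the noise kernel $F_f-F+(\delta+F)*\Delta_f$. On $[0,D]$,
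$$(\delta+F_f)*(\delta-f)=(\delta+F)*(\delta-g)=\delta,$$
so $(\delta+F)*\Delta_f=F-F_f$ there. The noise kernel is therefore $H_f$. All kernels are supported in $[0,3\ell]$, so conditioning extends the identities to the stated random $f$. ∎

Thus the law
$$U+F*U+G*dY=0 \tag{10}$$
has bounded regret. It is backstepping in input–output form. Indeed, without noise, the left side of (10) equals $y(t+D)/b$ for $t\ge\ell$. The backstepping target variable satisfies $z_t=\mu z_x+c_4z$ and $z(0,t)=y(t)$, so this quantity is $z(1,t)$.

## 3. Identifier and Neural Operator Gains

### 3.1 Properties of the kernel class

Define a weight by $\omega(\ell x)=\omega_0\,\ell^{-s-1/2}e^{\kappa x}$, so that $\Lambda=\int_D^\ell\omega^{1/s}$. Let
$$\mathcal H=H^s(0,D)\oplus H^s(D,\ell),\qquad \|\varphi\|_{\mathcal H}^2=\|\varphi\|^2+\|\varphi^{(s)}/\omega\|^2=\sum_ja_j^2\varphi_j^2 .$$
Here $\varphi_j$ are the coordinates in an $L^2$-orthonormal eigenbasis $(e_j)$, with $1\le a_1\le a_2\le\cdots$. Each $e_j$ is supported in one of the two intervals. Let $\mathcal J$ index those supported in $(D,\ell)$.

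We use Weyl's law [21]: on an interval $I$, with form domain $H^s(I)$ or $H_0^s(I)$, the $i$-th eigenvalue of this form is asymptotic to $(\pi i/\int_I\omega^{1/s})^{2s}$. In particular, $a_j\asymp j^s$.

**Lemma 3** *[Asymptotic shape of the class].* For either class:

(a) The kernels $g$ are bounded in $\mathcal H$, and
$$\limsup_{J\to\infty}\ \sup_g\sum_{j\in\mathcal J,\,j>J}a_j^2g_j^2\le1.$$

(b) For each $\vartheta\in(0,1)$ there are $g_0$ and $\eta_0>0$ with the following property. If $\theta\in H_0^s(D,\ell)$, $\|\theta\|_{\mathcal H}^2\le1-\vartheta$ and $\|\theta\|\le\eta_0$, then $g_0+\theta$ is the kernel of a plant in the class with $b=\bar b$.

The proof is in Appendix A.

### 3.2 The adaptive controller

Put
$$\|\varphi\|_*^2=\sum_jj^{3/2}\varphi_j^2,\qquad \zeta(t)^2=\sum_jj^{-3/2}(e_j*dW)(t)^2 .$$
All moments of $\zeta(t)$ are bounded uniformly in $t$. The basis expansion defines $\varphi*dY$ simultaneously for all $\varphi\in\mathcal H$, with
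$$|\varphi*dY|(t)\le\|\varphi\|_*\Big[\zeta(t)+\Big(\int_{t-\ell}^th^2\Big)^{1/2}\Big]. \tag{11}$$
It agrees with the Itô integral when $\varphi$ is $\mathcal F_{t-\ell}$-measurable.

From the data, form
$$V_t(\varphi,\psi)=\int_\ell^t(\varphi*dY)(\psi*dY)\,dt',\qquad S_t(\varphi)=\int_\ell^t(\varphi*dY)\,\big[dY-U(t'-D)\,dt'\big],$$
and write $V_t(\varphi)=V_t(\varphi,\varphi)$. By (4),
$$S_t(\varphi)=V_t(\varphi,g)+M_t(\varphi),\qquad M_t(\varphi)=\int_\ell^t(\varphi*dY)\,dW .$$

Choose $R\ge2\sup_g\|g\|_{\mathcal H}$, and let $\mathcal B$ be the closed ball of radius $R$ in $\mathcal H$. It is compact for $\|\cdot\|_*$. Choose $A\ge1$ and deterministic penalties satisfying
$$A^{-1}t^\alpha a_j^2\le\gamma_j(t)\le A\,t^\alpha a_j^2. \tag{12}$$
The identifier is
$$f^t=\arg\min_{f\in\mathcal B}\Big\{V_t(f)-2S_t(f)+\sum_j\gamma_j(t)f_j^2\Big\}. \tag{13}$$

Let $f\mapsto(\hat F_f,\hat G_f)\in L^2(0,D)\times L^2(0,\ell)$ be any measurable map with
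$$\|\hat F_f-F_f\|+\|\hat G_f-G_f\|\le\varepsilon\qquad\text{for all }f\in\mathcal B. \tag{14}$$
Exact gains correspond to $\varepsilon=0$.

A DeepONet can satisfy (14) for any $\varepsilon>0$. The universal approximation theorem [22] gives uniform approximation of a continuous operator on a compact set of continuous functions. It applies here after splitting $f$ at $D$ and $G_f$ at $\ell-D$.

Let $I_k=[k\ell,(k+1)\ell)$ and $t_k=(k-3)\ell$. Set $U(t)=0$ while $t+D<5\ell$. For $k\ge5$ and $t+D\in I_k$, apply
$$U(t)=-(\hat F_f*U)(t)-(\hat G_f*dY)(t),\qquad f=f^{t_k}. \tag{15}$$

## 4. Regret under Approximated Gain Feedback

**Theorem 2** *[Optimality of adaptive backstepping].* Let Assumption 1 hold, and apply (13)–(15).

(i) For every $A$ and $R$ as above, there are $\varepsilon_0,C>0$ such that, for all $\varepsilon\le\varepsilon_0$, all plants and all $T\ge1$,
$$\mathbb E\int_0^T(h^2+U^2)\,dt\le CT,\qquad \operatorname{Reg}_T\le C\,(T^\alpha+\varepsilon^2T).$$
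This includes the choice $\gamma_j(t)=t^\alpha a_j^2$, which does not use $T$.

(ii) For every $\iota>0$ there are a radius $R$ and penalties depending on $T$ such that, if $\varepsilon=o(T^{-s/(2s+1)})$, then $\sup\operatorname{Reg}_T\le(1+\iota)\mathcal R_T$ for large $T$.

(iii) In the setting of (i), some gains satisfying (14) give $\operatorname{Reg}_T\ge c\,\varepsilon^2T-CT^\alpha$, with $c>0$.

**Proof.** Constants $C,c$ may depend on the class, $A$, $R$ and the order of a moment. Constants $C_0$ do not depend on $R$. The number $\eta>0$ is small and fixed, and dependence on it is marked by a subscript.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O_{q,\eta}(t^{-q})$ for every $q$. All estimates are uniform over plants, over $\varepsilon\le\varepsilon_0$ and over penalties satisfying (12).

*A. Closed-loop relations*

On $I_k$ put $f=f^{t_k}$, $\tilde F=F_f-\hat F_f$ and $\tilde G=G_f-\hat G_f$. Using (15) and $U(\cdot-D)=h-g*dY$, we get
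$$p_f=\tilde F*h+\tilde K*dY=\tilde H*dW+(\tilde F+\tilde K)*p, \tag{16}$$
where
$$\tilde K=\tilde G(\cdot-D)-\tilde F*g,\qquad \tilde H=\tilde K+(\tilde F+\tilde K)*F.$$
These kernels have $L^2$ norm at most $C\varepsilon$.

Let $\hat g$ be the unconstrained minimizer in (13), and regard $\gamma$ as a diagonal form. Then
$$\hat g-g=(V_t+\gamma)^{-1}(M_t-\gamma g),$$
and $f^t$ is the projection of $\hat g$ onto $\mathcal B$ in the norm of $V_t+\gamma$. Projection does not increase the distance to $g$. With $|M_t|^2=\sum_ja_j^{-2}M_t(e_j)^2$, it follows that
$$V_t(f^t-g)\le\sum_j\frac{(M_t(e_j)-\gamma_jg_j)^2}{\gamma_j}\le C\big(t^\alpha+t^{-\alpha}|M_t|^2\big). \tag{17}$$

*B. Stability*

We prove that, for $t\ge1$,
$$\Big\|\int_0^t(h^2+p^2)\Big\|_q\le Ct,\qquad\text{and}\qquad \int_0^tp^2\le C(\eta^2+\varepsilon^2)\,t\quad\text{w.o.p.} \tag{18}$$
The only properties of the identifier used here are $f^t\in\mathcal B$ and (17).

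Let $E_k=\int_{I_k}h^2$. For $k\ge5$ and $f=f^{t_k}$, let
$$Z_k=\int_{I_k}|h-F_f*dW|^2,\qquad 
\nu_k=1+\int_{I_{k-1}\cup I_k}\zeta^2+\int_{I_k}\big(|F_f*dW|^2+\varepsilon^{-2}|\tilde K*dW|^2\big).$$
The last term is omitted if $\varepsilon=0$.

The variable $\nu_k$ is $\mathcal F_{t_{k+4}}$-measurable and has bounded conditional moments given $\mathcal F_{t_k}$. Hence $\|\max_{k\le K}\nu_k\|_q\le C\sqrt K$. Burkholder's inequality, applied to each residue class of $k$ modulo 4, gives $\sum_{k\le K}\nu_k\le CK$ w.o.p.

By (8), (11), (16) and Gronwall's inequality,
$$E_k\le C(E_{k-1}+E_{k-2}+\nu_k)\qquad(k\ge5). \tag{19}$$
The variables $E_0,\dots,E_4$ have bounded moments. So does each fixed $E_k$, by (19).

Fix $K$. Partition $\mathcal B$ into $n_\eta$ cells of $\|\cdot\|_*$-diameter at most $\eta$. For $5\le k\le K$, let $k^+$ be the last index up to $K$ whose estimate lies in the cell of $f^{t_k}$. Call $k$ *regular* if $k^+\ge k+4$. At most $4n_\eta$ indices are not regular.

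For regular $k$, the later estimate $f^{t_{k^+}}$ was fitted to data that include $I_{k-1}\cup I_k$. Define
$$L_k=\int_{I_{k-1}\cup I_k}|(g-f^{t_{k^+}})*dY|^2,\qquad \beta=\max_{5\le k\le K}V_{t_k}(f^{t_k}-g).$$
Then $L_k\le\beta$ and $\sum_{k\text{ regular}}L_k\le2n_\eta\beta$. Apply (11) to $f^{t_{k^+}}-f^{t_k}$. Together with (8) and (16), this gives
$$Z_k\le CL_k+C(\eta^2+\varepsilon^2)(E_k+E_{k-1}+E_{k-2}+\nu_k). \tag{20}$$
Since $E_k\le2Z_k+2\nu_k$, for small $\eta$ and $\varepsilon_0$ every regular $k$ satisfies
$$E_k\le C(L_k+\nu_k)+\tfrac16(E_k+E_{k-1}+E_{k-2}). \tag{21}$$

Put $\Upsilon=E_0+\dots+E_4+\max_{k\le K}\nu_k+\beta$. By (21), a new running maximum of $E_k$ at a regular index is at most $C\Upsilon$. Applying (19) at the other indices gives $\max_{k\le K}E_k\le C_\eta\Upsilon$.

Now sum (20) and (21) over regular indices. At the remaining indices use this maximum and $Z_k\le2E_k+2\nu_k$. With $X_K=\sum_{k\le K}E_k$, we obtain
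$$X_K\le C\sum_{k\le K}\nu_k+C_\eta\Upsilon,\qquad \sum_{k\le K}Z_k\le C(\eta^2+\varepsilon^2)\sum_{k\le K}\nu_k+C_\eta\Upsilon. \tag{22}$$

It remains to bound $\beta$. By Bessel's inequality, the $\ell^2$-valued martingale $(M_t(e_j)/a_j)_j$ has quadratic variation at most $C\int_0^t(\zeta^2+h^2)$. Split the maximum defining $\beta$ at an index $K_0$. The Burkholder–Davis–Gundy (BDG) inequality and (17) give
$$\|\beta\|_q\le C\Big[K^\alpha+K_0+\|X_{K_0}\|_q+K_0^{-\alpha}\big(K+\|X_K\|_q\big)\Big].$$
First fix one value of $\eta$ and take $K_0$ large and fixed. The last term is absorbed in (22), so $\|X_K\|_q\le CK$. This proves the first part of (18).

Next take $K_0=\lceil\sqrt K\rceil$. Then $\|\Upsilon\|_q\le CK^{1-\alpha/2}$. Hence, for every fixed $\eta$,
$$\sum_{k\le K}Z_k\le C(\eta^2+\varepsilon^2)K\quad\text{w.o.p.}$$

Finally, write $p=(h-F_f*dW)+(F_f-F)*dW$ and multiply by $p$. Integrating over $[5\ell,(K+1)\ell]$ gives
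$$\int p^2\le\sum_{k\le K}Z_k+2\int p\,\big[(F_f-F)*dW\big]\,dt.$$
Here $p(t)$ is $\mathcal F_{t-D}$-measurable, and $F_f-F$ is bounded and supported in $[0,D]$. By stochastic Fubini, the last integral is an Itô integral with quadratic variation at most $C\int p^2$. Its $L^q$ norm is $O(\sqrt K)$. This completes (18).

*C. The information form*

Let
$$w_j=t+\gamma_j(t),\qquad [\varphi]_t^2=\sum_jw_j\varphi_j^2.$$
By (12), $\sum_jw_j^{-1}\le C_0t^{\alpha-1}$. Define
$$\Gamma(\varphi,\psi)=\langle(\delta+F)*\varphi,(\delta+F)*\psi\rangle=\langle(I+\mathsf K)\varphi,\psi\rangle .$$
The Volterra operator $\varphi\mapsto\varphi+F*\varphi$ on $(0,\ell)$ has a uniformly bounded inverse. Thus $C_0^{-1}I\le\Gamma\le C_0I$.

We have $e_j*dY=((\delta+F)*e_j)*dW+e_j*p$. The first terms are jointly Gaussian, have bounded variances, are $2\ell$-dependent, and are stationary after time $3\ell$. Their Gram matrix on $[\ell,t]$ therefore equals $t\Gamma(e_i,e_j)+\Xi_{ij}$, with $\|\Xi_{ij}\|_q\le C\sqrt t$. Minkowski's inequality gives
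$$\Big\|\Big(\sum_{i,j}\frac{\Xi_{ij}^2}{w_iw_j}\Big)^{1/2}\Big\|_q\le Ct^{\alpha-1/2}\le Ct^{-1/6}.$$
Also, $\int_0^t|\varphi*p|^2\le\ell\|\varphi\|^2\int_0^tp^2$. By (18), w.o.p. and for all $\varphi,\psi\in\mathcal H$,
$$|V_t(\varphi,\psi)-t\Gamma(\varphi,\psi)|\le C(\eta+\varepsilon)[\varphi]_t[\psi]_t. \tag{23}$$
Decrease $\eta$ and $\varepsilon_0$ if necessary. On this event the norm of $V_t+\gamma$ is then equivalent to $[\cdot]_t$, with constants independent of $R$.

*D. The part of the estimation error that affects control*

Define $\tilde g$ by $\tilde g_j=(M_t(e_j)-\gamma_jg_j)/w_j$, and set
$$\Phi_t=\sum_{j\in\mathcal J}\frac{t+\gamma_j^2g_j^2}{(t+\gamma_j)^2}\le C_0t^{\alpha-1}. \tag{24}$$
Split
$$M_t(e_j)=\int_\ell^t(e_j*dW)\,dW+\int_\ell^t(e_j*h)\,dW.$$
The first term is centered, with variance at most $t$ and $L^q$ norm at most $C_0\sqrt t$. By Bessel's inequality, BDG and (18), the $\ell^2$ norm of the *whole sequence* of second terms has $L^q$ norm at most $C\sqrt t$. Therefore
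$$\big\|[\tilde g]_t\big\|_q\le C_0t^{\alpha/2}+C,\qquad 
\Big(\mathbb E\sum_{j\in\mathcal J}\tilde g_j^2\Big)^{1/2}\le\Phi_t^{1/2}+Ct^{-1/2}. \tag{25}$$
Moreover, $\mathbb E\tilde g_j^2=O(1/t)$ for each fixed $j$, because $2\alpha<1$.

Let $\mathsf K_f\varphi=(F+F_f+F*F_f)*\varphi$. The operators $\mathsf K$ and $\mathsf K_f$, over all plants and all $f\in\mathcal B$, lie in a norm-compact set of compact operators. Their norms on the span of $\{e_j:j>J\}$ tend to zero uniformly as $J\to\infty$. The first $J$ coordinates of $\tilde g$ contribute only $O(1/t)$ in mean square. Hence
$$\mathbb E\Big[\|\mathsf K\tilde g\|^2+\sup_{f\in\mathcal B}\|\mathsf K_f\tilde g\|^2\Big]=o(t^{\alpha-1}). \tag{26}$$

The normal equation reads $(V_t+\gamma)(\hat g-g-\tilde g)=(tI-V_t)\tilde g$. On the event (23), it yields
$$[\hat g-g-\tilde g]_t\le C_0\sqrt t\,\|\mathsf K\tilde g\|+C(\eta+\varepsilon)[\tilde g]_t. \tag{27}$$
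On the same event, $[\hat g-g]_t+[f^t-g]_t\le C_0[\tilde g]_t$. In particular, $\|f^t-g\|\le\eta$ w.o.p.

If $f^t\ne\hat g$, then $\|\hat g-g\|_{\mathcal H}\ge R/2$, which forces $[\tilde g]_t\ge Rt^{\alpha/2}/C_0$. Thus, on the event (23),
$$[f^t-\hat g]_t\le\frac{C_0[\tilde g]_t^2}{R\,t^{\alpha/2}}. \tag{28}$$

Recall that $H_f=\mathbf 1_{(D,\infty)}(I+\mathsf K_f)(g-f)$. When $\|f-g\|\le1$ we have $\|\mathsf K_f\|\le C_0$, so
$$\|H_f\|\le\Big(\sum_{j\in\mathcal J}\tilde g_j^2\Big)^{1/2}+\|\mathsf K_f\tilde g\|+C_0\|f-g-\tilde g\|.$$
On the exceptional events, $\|H_f\|\le C$. Combining (25)–(28), and using that $\eta$ is arbitrary, we obtain
$$\big(\mathbb E\|H_{f^t}\|^2\big)^{1/2}\le\Phi_t^{1/2}+\Big(\frac{C_0}R+C\varepsilon+o(1)\Big)t^{(\alpha-1)/2}. \tag{29}$$

*E. Regret*

By (9) and (16), on $I_k$,
$$p=(H_f+\tilde H)*dW+(\Delta_f+\tilde F+\tilde K)*p,\qquad f=f^{t_k}. \tag{30}$$
Conditionally on $\mathcal F_{t_k}$, the first term is centered with variance $\|H_f+\tilde H\|^2$.

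The second kernel is always bounded in $L^2$, and has norm at most $C(\eta+\varepsilon)$ w.o.p. By (18), the failure events have a summable expected contribution. So the expected energy of the second term on $[5\ell,T]$ is at most
$$C(\eta+\varepsilon)^2\,\mathbb E\int_0^Tp^2+C_\eta.$$
Absorbing this term, we obtain
$$\Big(\mathbb E\int_0^Tp^2\Big)^{1/2}\le\big(1+C(\eta+\varepsilon)\big)\Big(\ell\sum_k\mathbb E\|H_{f^{t_k}}\|^2\Big)^{1/2}+C\varepsilon\sqrt T+C_\eta, \tag{31}$$
where the sum is over $5\le k\le T/\ell$. By (24) and (29),
$$\Big(\mathbb E\int_0^Tp^2\Big)^{1/2}\le\Big(\ell\sum_k\Phi_{t_k}\Big)^{1/2}+\Big(\frac{C_0}R+o(1)\Big)T^{\alpha/2}+C\varepsilon\sqrt T. \tag{32}$$
This gives the regret bound in (i). The energy bound follows from (18) and (4).

For (iii), take $\tilde F=0$ and a fixed $\tilde G$ of norm $\varepsilon$. Then $\|\tilde H\|^2=\Gamma(\tilde G,\tilde G)\ge c\varepsilon^2$. The claim follows from (29), (30) and the boundedness of the second kernel in (30).

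*F. Choice of the penalties*

Define $N$ and $x_j$ by
$$N^{2s+1}=\frac{2s+1}{2s}\Big(\frac\Lambda\pi\Big)^{2s}T,\qquad x_j=a_j^2\Big(\frac{\Lambda}{\pi N}\Big)^{2s}. \tag{33}$$
Then $\mathcal R_T=2sN\bar b^{\,2}$ and $Tx_j=\frac{2sN}{2s+1}a_j^2$. Fix $\vartheta\in(0,1)$ and take
$$\gamma_j(t)=\frac{Tx_j}{\max(1-x_j,\vartheta)}\ \text{ for }\vartheta T\le t\le T,\qquad \gamma_j(t)=t^\alpha a_j^2\ \text{ otherwise}.$$
These penalties satisfy (12), with $A$ depending on $\vartheta$ but not on $T$.

By (24) with $A=1$, the times $t_k<\vartheta T$ contribute $O((\vartheta T)^\alpha)$ to $\ell\sum_k\Phi_{t_k}$. The remaining times contribute at most $(1+o(1))\int_{\vartheta T}^T\Phi_t\,dt$.

For the constant penalties used on $[\vartheta T,T]$,
$$\int_0^T\frac{t\,dt}{(t+\gamma_j)^2}=\Psi\Big(\frac T{\gamma_j}\Big),\qquad \int_0^T\frac{\gamma_j^2\,dt}{(t+\gamma_j)^2}=\frac{T\gamma_j}{T+\gamma_j}\le Tx_j,$$
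where $\Psi(x)=\log(1+x)-x/(1+x)$.

Consider first the terms of $\Phi_t$ containing $g_j^2$. A fixed index contributes at most $\gamma_j^2g_j^2/(\vartheta T)=o(1)$ on $[\vartheta T,T]$. By Lemma 3(a), all these terms together contribute at most $\frac{2s}{2s+1}N+o(N)$.

For the other terms, Weyl's law and the bound $\Psi(x)\le\min(x^2,\log(1+x))$ give
$$\frac1N\sum_{j\in\mathcal J}\Psi\Big(\frac T{\gamma_j}\Big)\longrightarrow\int_0^\infty\Psi\Big(\frac{\max(1-x^{2s},\vartheta)}{x^{2s}}\Big)dx.$$
As $\vartheta\downarrow0$, this integral tends to
$$\int_0^1\big(-2s\log x-1+x^{2s}\big)\,dx=2s-\frac{2s}{2s+1}.$$
The two limiting contributions add up to $2sN$. Choose $\vartheta$ small and then $R$ large in (32). Since $b\le\bar b$, part (ii) follows from (7). ∎

## 5. Comparison with Arbitrary Learning Policies

A policy may inject probing signals in order to learn faster. The next theorem shows that this cannot improve the leading term.

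**Theorem 3** *[Lower bound].* Under Assumption 1, every family of policies indexed by $T$ satisfies
$$\sup_{\text{plants}}\operatorname{Reg}_T\ge(1-o(1))\,\mathcal R_T .$$

**Proof.** We may assume that the worst-case regret is at most $\mathcal R_T$. Then $\mathbb E\int_0^Th^2\le CT$ throughout the class.

*A. A random plant*

Fix $\vartheta\in(0,1/2)$. Take $g_0$ from Lemma 3(b), zero initial data, and $N$ from (33). In this proof, $(e_j,a_j^2)$ denotes the eigensystem of $\|\cdot\|_{\mathcal H}^2$ on $H_0^s(D,\ell)$. Thus $a_j\sim(\pi j/\Lambda)^s$.

Let $\theta=\sum_{j<N}\theta_je_j$ have independent centered Gaussian coordinates with variances
$$\Sigma_j=\frac{1-2\vartheta}{T}\min\Big\{\Big(\frac Nj\Big)^{2s}-1,\ \frac1\vartheta\Big\}.$$
Then
$$\sum_j a_j^2\Sigma_j\le1-2\vartheta+o(1),\qquad \max_j a_j^2\Sigma_j=O(1/N),\qquad \sum_j\Sigma_j\to0.$$
By Chebyshev's inequality, the set $\Theta$ of perturbations allowed by Lemma 3(b) has probability $1-\epsilon_T$, where $\epsilon_T\to0$.

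*B. Regret dominates the posterior variance*

Put $\phi_j=e_j*dY$ and $\mathbf V_t=\int_0^t\phi\phi^\top dt'$. The vector $\phi(t)$ is $\mathcal F_{t-D}$-measurable. Apply the Cameron–Martin theorem on successive intervals of length $D$. For every $\theta$, the law of the record under (4) with kernel $g_0+\theta$ is equivalent to the law for $\theta=0$. Its log-likelihood is quadratic in $\theta$, with Hessian $-\mathbf V_t$.

Under the joint law $\mathbb P$ of $\theta$ and the record, the posterior is therefore Gaussian with covariance
$$\mathbf P_t=(\Sigma^{-1}+\mathbf V_t)^{-1},\qquad\Sigma=\operatorname{diag}(\Sigma_j).$$

Since $\theta$ vanishes on $[0,D]$, it does not change $F$. By (6),
$$p(t)=p_{g_0}(t)+\sum_j\theta_j\psi_j(t),\qquad \psi_j=\phi_j+e_j*(F*dY).$$
Both $p_{g_0}(t)$ and $\psi(t)$ are functions of the record and the seed. Given $\mathcal F_t$, the variable $p(t)$ is thus Gaussian with variance $\psi^\top\mathbf P_t\psi$.

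By Doob's inequality, the event
$$\Omega_T=\Big\{\sup_{t\le T}\mathbb P(\theta\notin\Theta\mid\mathcal F_t)\le\sqrt{\epsilon_T}\Big\}$$
has probability tending to one.

For a Gaussian $X$ of variance one, any event $E$ and any $n>0$,
$$\mathbb E[X^2\mathbf 1_E]\ge\mathbb E\min(X^2,n)-n\,\mathbb P(E^c).$$
The first term on the right is smallest when $X$ is centered, and in that case tends to one as $n\to\infty$. Applying this inequality conditionally, and using (7), gives
$$\bar b^{-2}\sup\operatorname{Reg}_T\ge\mathbb E\Big[\mathbf 1_\Theta\int_D^Tp^2\Big]\ge(1-o(1))\,\mathbb E\Big[\mathbf 1_{\Omega_T}\int_0^T\psi^\top\mathbf P_t\psi\,dt\Big]. \tag{34}$$
Here we used that $\psi=0$ on $[0,D]$.

*C. The policy does not change the leading term*

Bessel's inequality gives
$$\sum_j\int_0^T\Big(|\psi_j-\phi_j|^2+|\phi_j-e_j*dW|^2\Big)\le\ell\int_0^T\big(|F*dY|^2+h^2\big)=O_{\mathbb P}(T). \tag{35}$$
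The last estimate holds because $\mathbb P(\theta\in\Theta)\to1$. Since $\mathbf P_t\le\Sigma\le I/(\vartheta T)$, it follows that
$$\int_0^T(\psi-\phi)^\top\mathbf P_t(\psi-\phi)\,dt=O_{\mathbb P}(1).$$
Differentiating $\log\det(\Sigma^{-1}+\mathbf V_t)$ shows that
$$\int_0^T\phi^\top\mathbf P_t\phi\,dt=\sum_j\log(1+\varsigma_j^2),$$
where the $\varsigma_j$ are the singular values of the map $x\mapsto\phi^\top\Sigma^{1/2}x\in L^2(0,T)$.

Replace $\phi_j$ by $e_j*dW$ in this map. By (35), the change has Hilbert–Schmidt norm $O_{\mathbb P}(1)$. Mirsky's inequality [23] bounds the $\ell^2$ distance between the ordered singular values by this norm. As $\log(1+\varsigma^2)$ is 1-Lipschitz, the sum changes by $O_{\mathbb P}(\sqrt N)$.

The Gram matrix of the signals $e_j*dW$, divided by $T$, differs from $I$ by a matrix whose expected squared Hilbert–Schmidt norm is $O(N^2/T)=o(1)$. The new squared singular values are therefore $(1+o_{\mathbb P}(1))T\Sigma_j$, uniformly in $j$. Consequently, in probability,
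$$\frac1N\int_0^T\psi^\top\mathbf P_t\psi\,dt\longrightarrow\int_0^1\log\Big(1+(1-2\vartheta)\min\{x^{-2s}-1,\ 1/\vartheta\}\Big)dx .$$
The left side is nonnegative, so Fatou's lemma applies in (34). As $\vartheta\downarrow0$, the right side increases to $\int_0^1\log x^{-2s}\,dx=2s$. Since $\mathcal R_T=2sN\bar b^{\,2}$, the theorem follows. ∎

## 6. Application to a Constant Relaxation Time

Theorem 1 covers a relaxation time that varies along the road. In the traffic example of [1], it is a single unknown number. Put $\theta=1/(\lambda\ell\tau)$. Then (3) and (6) give
$$g(z)=\theta e^{-\theta z},\qquad F(z)=\theta,\qquad G(z)=\theta e^{-\theta z}-\theta e^{-\theta\ell}\,\mathbf 1_{\{z>1/\lambda\}}$$
on their respective intervals. No numerical kernel solver is needed.

**Theorem 4** *[Logarithmic regret].* Over the plants in $\mathcal T$ with constant $\tau$, there are $c,C>0$ such that, for large $T$,
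$$c\log T\le\inf_{\text{policies}}\ \sup_{\text{plants}}\ \operatorname{Reg}_T\le C\log T.$$

**Proof.** *A. Upper bound*

Use exact gains in (15). Let $f^t$ be a measurable minimizer of $V_t(f)-2S_t(f)$ over the compact curve of admissible kernels. Then
$$V_t(f^t-g)\le2M_t(f^t-g)\le2|M_t|\,\|f^t-g\|_{\mathcal H}.$$
This implies the final bound in (17). Hence (18) holds, and so does (23), with $\gamma_j=t^\alpha a_j^2$ in the definition of $[\cdot]_t$.

On the curve, $\|f-g\|_{\mathcal H}\le C\|f-g\|$. So (23) gives $V_t(f^t-g)\ge ct\|f^t-g\|^2$, and therefore $\|f^t-g\|\le C|M_t|/t$, w.o.p. Since $\||M_t|\|_q\le C\sqrt t$, we get $\|f^t-g\|\le\eta$ w.o.p. and $\mathbb E\|H_{f^t}\|^2\le C/t$. Now apply (31).

*B. Lower bound*

Take zero initial data. We may assume that the worst-case regret is at most $\log T$. Let $\sqrt T\le t\le T/2$ and $\theta'=\theta+t^{-1/2}$, with corresponding kernels $g,g'$ and laws $\mathbb P_\theta,\mathbb P_{\theta'}$.

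As $t\to\infty$, $H_{g'}/(\theta-\theta')$ converges in $L^2$, uniformly in $\theta$, to
$$\mathbf 1_{(D,\infty)}\big[(\delta+F)*(\delta+F)*\partial_\theta g\big].$$
On $(\ell+D,\ell+2D)$ this function equals $F*F*\partial_\theta g$, whose support ends at $\ell+2D$ by Titchmarsh's convolution theorem. The limit is therefore nonzero, and compactness gives $\|H_{g'}\|^2\ge c/t$.

By (9), under $\mathbb P_\theta$,
$$H_{g'}*dW=p_g-p_{g'}-\Delta_{g'}*p_g.$$
The left side is a stationary, $3\ell$-dependent Gaussian process on $[t,2t]$. Its energy there is at least $c/2$ with probability tending to one. Hence, for some fixed $c'>0$, one of the events
$$\Big\{\int_{t/2}^{2t}p_g^2\ge c'\Big\},\qquad\Big\{\int_{t/2}^{2t}p_{g'}^2\ge c'\Big\}$$
has $\mathbb P_\theta$-probability at least $1/3$.

By Girsanov's theorem, the relative entropy of $\mathbb P_\theta$ with respect to $\mathbb P_{\theta'}$ on $\mathcal F_{2t}$ is at most
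$$\tfrac12\,\mathbb E_\theta\int_0^{2t}|(g-g')*dY|^2\le C.$$
So the same event has $\mathbb P_{\theta'}$-probability bounded below. In either case,
$$\mathbb E_\theta\int_{t/2}^{2t}p_g^2+\mathbb E_{\theta'}\int_{t/2}^{2t}p_{g'}^2\ge c''>0.$$
Integrate over those $\theta$ for which $\theta$ and $\theta'$ are both admissible. Then sum over the powers $t=4^i$ in $[\sqrt T,T/2]$, whose time intervals do not overlap. By (7), the regret averaged over $\theta$ is at least $c\log T$. ∎

## 7. Conclusion

For minimum-variance boundary control of (2), adaptive backstepping achieves the best worst-case regret up to a factor arbitrarily close to one. No learning method using the same sensor improves the constant in (5). Neural operator gains preserve this performance when their error is $o(T^{-s/(2s+1)})$.

The results concern the linear model, with known speeds, noise at the actuator only, and no penalty on control effort. The sharp constant uses the horizon, while the optimal rate does not. The proof does not quantify the $o(1)$ term. Sensor noise, control penalties and the nonlinear ARZ dynamics are not covered.

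## Appendix A. Proofs of Lemmas 1 and 3

**Proof of Lemma 1.** The reduction uses Volterra kernels of the type in [4,5]. For $z=\ell x$, set
$$\tilde u(z,t)=e^{-\int_0^xc_1/\lambda}\,u(x,t-x/\mu),\qquad \tilde m(z,t)=e^{\int_0^xc_4/\mu}\,m(x,t-x/\mu).$$
With $q_2=c_2/(\lambda\ell\chi)$ and $q_3=c_3\chi/(\mu\ell)$, viewed as functions of $z$, we get
$$\tilde u_z+\tilde u_t=q_2\tilde m,\qquad \tilde m_z=-q_3\tilde u,\qquad(\tilde u,\tilde m)(0,t)=(r\,y(t),\,y(t)).$$
Treat this as an evolution in $z$. Substitution shows that its solution is
$$\tilde u=r\,y(t-z)+\int_0^zK^u(z,\xi)y(t-\xi)\,d\xi,\qquad \tilde m=y(t)-\int_0^zK^m(z,\xi)y(t-\xi)\,d\xi,$$
where
$$\begin{aligned}
K^m(z,\xi)&=r\,q_3(\xi)+\int_\xi^zq_3(z')K^u(z',\xi)\,dz',\\
K^u(z,\xi)&=q_2(z-\xi)-\int_0^\xi q_2(z-\xi+\xi')K^m(z-\xi+\xi',\xi')\,d\xi'.
\end{aligned}$$
Successive approximation, applied to these equations and their derivatives, gives unique $C^{s-1}$ kernels. They depend continuously on $r$ and on $q_2,q_3\in C^{s-1}$.

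Take $g=K^m(\ell,\cdot)$ and note that $\tilde m(\ell,t)=b\,m(1,t-D)$. The representation at $z=\ell$ holds for all $t$ when the initial state is zero. For any initial state it holds for $t\ge\ell$, because its domain of dependence then lies in nonnegative physical time. By linearity, the defect $b\,d$ on $[0,\ell]$ is that of the solution with zero input. The standard $L^2$ trace estimate bounds it uniformly.

Formula (3) holds with $g_{\rm rem}(\xi)=\int_\xi^\ell q_3(z)K^u(z,\xi)\,dz$, which vanishes if $c_2=0$. Use $K^u_z+K^u_\xi=-q_2K^m$ and integrate by parts, first for smooth coefficients and then by approximation:
$$g_{\rm rem}'(\xi)=-q_3(\ell)K^u(\ell,\xi)+\int_\xi^\ell\big[q_3'(z)K^u(z,\xi)-q_2(z)q_3(z)K^m(z,\xi)\big]\,dz .$$
The functions $q_2,q_3$ are bounded in $H^s$, hence precompact in $C^{s-1}$. So the kernels are precompact in $C^{s-1}$.

Differentiate the last display up to $s-1$ times. The boundary terms contain at most $s-1$ derivatives of $q_2$, $q_3$ and the kernels. The integral terms are bounded and equicontinuous, since $q_3'$ is bounded in $L^2$. Thus $g_{\rm rem}$ is precompact in $C^s$, and therefore in $H^s$. ∎

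**Proof of Lemma 3.** (a) By (3), $g$ is bounded in $H^s$. Moreover, $g^{(s)}(\ell x)$ equals
$$\frac{r\,\chi(x)\,c_3^{(s)}(x)}{\mu\,\ell^{s+1}}$$
plus a term in a precompact subset of $L^2$. In both classes, $\chi(x)\le e^{\kappa x}$ and $|r|\,\|c_3^{(s)}\|/\mu\le\omega_0$.

Integrating $s$ times gives $g=g^1+g^2$, where $\|(g^1)^{(s)}/\omega\|\le1$ and $g^2$ lies in a precompact subset of $\mathcal H$. Then $\sum_j(a_j^2-1)(g^1_j)^2\le1$, while the $\mathcal H$-tails of $g^2$ tend to zero uniformly. Since $a_j\to\infty$, part (a) follows.

(b) If $\|\theta\|_{\mathcal H}\le1$ and $\|\theta\|\to0$, interpolation gives $\theta\to0$ in $C^{s-1}$, uniformly.

For $\mathcal P$, take $g_0=0$, $r=\bar r$, $c_1=\bar c_1$, $c_2=0$, $c_4=\bar c_4$, and
$$c_3(x)=\frac{\mu\ell}{\bar r}\,e^{-\kappa x}\theta(\ell x).$$
By (3), the kernel is $\theta$, and $b=\bar b$. As $\|\theta\|\to0$, we have $\sup|c_3|\to0$ and $\|c_3^{(s)}\|\le Q_3\sqrt{1-\vartheta}+o(1)$. So the plant lies in $\mathcal P$ for small $\eta_0$.

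For $\mathcal T$, let $g_0$ be the kernel of a constant $\tau_0\in(\tau_-,\tau_+)$. Formula (3) is inverted by
$$\frac1{\tau(x)}=\frac{\lambda\ell\,g(\ell x)}{1-\int_0^{\ell x}g}.$$
For $g=g_0+\theta$ with $\|\theta\|\to0$, this gives $\tau\to\tau_0$ uniformly and, in $L^2$,
$$(1/\tau)^{(s)}(x)=\lambda\ell^{s+1}e^{x/(\lambda\tau_0)}\theta^{(s)}(\ell x)+o(1).$$
Its norm is at most $Q\,e^{(1/\tau_0-1/\tau_+)/\lambda}\sqrt{1-\vartheta}+o(1)$. Choose $\tau_0$ close to $\tau_+$, and then $\eta_0$ small. ∎
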